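# Largest Uniform Regions of Attraction for Sampled-Data Attitude Consensus with Relative Measurements and Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results on attitude consensus under directed switching usually assume that the initial attitudes lie in a geodesic ball of radius $\pi/2$. This paper determines how far that assumption can be relaxed when convergence must be uniform in the switching signal. The $N$ bodies run a deterministic protocol and communicate at sampling instants over unacknowledged links. The graph may change at every instant, subject to a joint spanning tree condition. Memory, messages, triggering and learning are unrestricted.

With relative measurements, the largest uniform region of attraction has Haar measure between $(\frac12-\frac1\pi)^N$ and $(\alpha_4+o(1))^N$, where $\alpha_4\le 0.194297$ is Witsenhausen's constant of the 3-sphere. A recent preprint proving the double cap conjecture gives $\alpha_4=\frac12-\frac1\pi$, so the ball condition has the optimal exponential rate. Independently of that preprint, we find the largest region for every $N$, up to a null set, among protocols without unwinding. We also show that the hemisphere condition has exactly the largest measure among antipodally symmetric protocols on spheres. The lower bounds for rigid bodies are attained without knowledge of the inertias. In contrast, bodies that know their labels, $N$ and the connectivity window can reach consensus from all initial attitudes with bounded worst-case quadratic cost.

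## I. Introduction

Attitude consensus asks a network of rigid bodies to reach a common orientation through local interaction. Jin et al. [1] studied its optimal, model-free and event-triggered form on a fixed strongly connected graph, with the attitudes written in one common chart. They proposed spanning trees and switching topologies as the next step. In Euclidean space this step is understood: averaging converges globally, at a rate independent of the switching, if the graphs jointly contain a spanning tree over bounded windows [2], [3].

On the rotation group, continuous feedback meets topological obstructions [4], [5], and the available results fall into three groups.

- The first allows switching but confines the initial states to a half circle, a hemisphere or a convex ball [2], [6], [7].
- The second is global, but uses hybrid feedback on fixed undirected trees [9], [10], or absolute attitudes [11].
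- The third communicates auxiliary variables and converges almost globally for each given switching signal [8]. The exceptional set depends on the signal, so no settling time is guaranteed.

It is therefore natural to ask whether the convexity assumptions reflect the methods of proof or a limit on all protocols.

Related impossibility theorems are known in distributed computing [12], [13]. Recent work characterizes wait-free approximate agreement on a complex by its connectivity [15], [16], and applies cocycle arguments to clock synchronization [17]. These results concern solvability for all inputs. To our knowledge, the largest measure of the inputs that can be served has not been determined.

In this paper, we treat this extremal problem for deterministic sampled-data protocols on the switching networks of Section II-B. A region of attraction is called uniform if convergence from each of its points is uniform in the switching signal. Put
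$$\beta=\frac12-\frac1\pi=0.18169\ldots,$$
the Haar measure of a ball of radius $\pi/2$ in $SO(3)$. The main contributions are the following.

1) With relative measurements, the largest uniform region of attraction has measure between $\beta^N$ and $(\alpha_4+o(1))^N$ (Theorem 3). By the double cap theorem [19], the two rates coincide. The region is also exponentially small on sparse networks with linearly many disjoint cycles (Corollary 1).

2) Among protocols without unwinding, even with absolute measurements, there is a largest uniform region up to a null set. It consists of the attitudes that have pairwise acute quaternions (Theorem 4). A model-free protocol attains it (Theorem 1).

3) For antipodally symmetric protocols on a sphere, the largest measure is exactly the probability that the agents start in a hemisphere (Theorem 5). For planar rotations it is $N/2^{N-1}$.

4) The obstruction concerns settling time and does not extend to total cost. If the bodies know their labels, $N$ and the connectivity window, a model-free protocol with relative measurements has bounded quadratic cost over all initial attitudes and all admissible signals (Theorem 2).

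Section II fixes the notation and the cited facts. Section III states the problem and gives the two protocols. Section IV proves the upper bounds. Examples follow in Section V, and Section VI concludes.

## II. Preliminaries

### A. Notations

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. The probability simplex in $\mathbb R^N$ is $\Delta$, its vertices are $e_i$, and $\Delta_I$ is the face spanned by $I\subseteq\mathcal V$.

The unit quaternions form the group $S^3$, with $\langle x,y\rangle=\operatorname{Re}(x^{-1}y)$. A rotation $\mathcal R(q)$ has the two lifts $\pm q$. The angle between two rotations is
$$d(\mathcal R(x),\mathcal R(y))=2\arccos|\langle x,y\rangle|.$$
We write $\mu$ for the Haar probability on $SO(3)$ and $\nu$ for the uniform probability on a sphere. The same letters denote their product measures.

The *acute set* is
$$\mathcal A_N=\{(\mathcal R(q_1),\dots,\mathcal R(q_N)):\ \langle q_i,q_j\rangle>0\ \text{ for all } i,j\}.$$
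An open ball of radius $\pi/2$ in $SO(3)$ lifts to two opposite caps of radius $\pi/4$, each of measure $\beta/2$. Every tuple in such a ball belongs to $\mathcal A_N$. Hence
$$\mu(\mathcal A_N)\ge\beta^N. \tag{1}$$

Witsenhausen's constant $\alpha_4$ is the supremum of $\nu(A)$ over measurable sets $A\subseteq S^3$ that contain no two orthogonal points. The two caps show that $\alpha_4\ge\beta$. We cite three facts.

- Bekker et al. [18] proved that $\alpha_4\le0.194297$.
- The double cap theorem of Ibiapina et al. [19] states that a measurable subset of a sphere without orthogonal pairs has at most the measure of two opposite caps of radius $\pi/4$. Thus $\alpha_4=\beta$. This preprint is used only for the last sentence of Theorem 3.
- By the spherical isodiametric inequality [20], a measurable subset of $S^3$ of diameter at most $\pi/2$ has measure at most $\beta/2$.

### B. Graph Theory

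Communication takes place at the instants $kh$, $k=0,1,\dots$, where $h>0$. At instant $kh$, body $i$ hears its in-neighbors $\mathcal N_i(k)$ in a directed graph $\mathcal G_k$ on $\mathcal V$. Fix an integer $T\ge1$. A signal $\mathcal G=(\mathcal G_k)$ is *admissible* if the union of any $T$ consecutive graphs has a directed spanning tree.

Suppose that at each instant every body replaces a stored vector by the mean over $\mathcal N_i(k)\cup\{i\}$. Let $W(k)$ be the stochastic matrix of the first $k$ such steps. There are $C\ge1$ and $\gamma\in(0,1)$, depending only on $N$ and $T$, such that every admissible signal has a vector $W^*\in\Delta$ with
$$|W_{ij}(k)-W_j^*|\le C\gamma^k\quad\text{for all } i,j,k; \tag{2}$$
see [3].

An ordered partition of $\mathcal V$ into blocks defines a *layered graph*, in which $i$ hears the members of its own block and of all earlier blocks. Each member of the first block is a root. Therefore *layered signals*, which consist only of layered graphs, are admissible for every $T$.

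## III. Model-Free Attitude Consensus under Switching

### A. Problem Formulation

The bodies obey
$$\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i. \tag{3}$$
The inertias $J_i>0$ and the initial angular velocities are arbitrary but fixed. We write $R=(R_1(0),\dots,R_N(0))$.

The *view* of a body records everything that could have reached it:
$$v_i^0=(i,R_i(0)),\qquad v_i^{k+1}=\big(i,\ (v_j^k)_{j\in\mathcal N_i(k)\cup\{i\}}\big).$$

*Definition 1:* A *protocol* is a control law under which the motion of body $i$ on $[kh,(k+1)h]$ is a Borel function of $v_i^{k+1}$. It is *frame-free* if, for every signal and every $Q\in SO(3)$, replacing all $R_i(0)$ by $QR_i(0)$ replaces all $R_i(t)$ by $QR_i(t)$.

Discontinuous and hybrid laws, neural networks, unlimited memory and triggers checked at the sampling instants are all allowed. A protocol may also know $N$, the labels and every inertia. The restrictions are that information travels one link per instant, and that a sender learns who heard it only through later messages. Laws built from relative attitudes, body angular velocities and messages computed from them are frame-free.

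*Definition 2:* The *uniform region of attraction* of a protocol is
$$\mathcal B=\Big\{R:\ \lim_{t\to\infty}\ \sup_{\mathcal G\text{ admissible}}\ \max_{i,j}\,d(R_i(t),R_j(t))=0\Big\}.$$

This set is Borel, since the attitudes are continuous in time and only finitely many initial segments of signals matter up to any given time.

*Remark 1:* Uniformity is automatic when consensus is robustly stable. Suppose that, for each $\varepsilon>0$, every admissible signal leads from $R$ to an instant after which all admissible continuations keep the disagreement below $\varepsilon$. The admissible signals form a compact space in which fixing an initial segment defines an open set. A finite subcover gives one time that works for all signals, so $R\in\mathcal B$.

*Definition 3:* A protocol *unwinds* if, for some initial attitudes and some admissible signal in which bodies $i$ and $j$ never hear a third body, their attitudes have continuous lifts with
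$$\langle q_i(0),q_j(0)\rangle>0,\qquad \langle q_i(t),q_j(t)\rangle\to-1.$$
In words, an isolated pair removes its relative rotation the long way round.

### B. A Protocol for the Acute Set

Each body keeps a target $r_i\in S^3$, constant between sampling instants. Let $q_i$ be a continuous lift of $R_i$. We use the feedback of Tsiotras [21] in Modified Rodrigues Parameters:
$$\sigma_i=\frac{\operatorname{Im}(r_i^{-1}q_i)}{1+\langle r_i,q_i\rangle},\qquad \tau_i=-\sigma_i-\omega_i. \tag{4}$$
While $r_i$ is constant, $(\sigma_i,\omega_i)$ follows a smooth autonomous system on $\mathbb R^6$, which we call the *frozen system*. Along it, the proper function
$$V_i=\tfrac12\omega_i^\top J_i\omega_i+2\ln(1+\|\sigma_i\|^2)=\tfrac12\omega_i^\top J_i\omega_i+2\ln\frac{2}{1+\langle r_i,q_i\rangle} \tag{5}$$
satisfies $\dot V_i=-\|\omega_i\|^2$. By LaSalle's principle the origin is globally asymptotically stable. The linearization $J_i\ddot\sigma_i+\dot\sigma_i+\sigma_i/4=0$ is Hurwitz, so convergence is uniformly exponential on each sublevel set of $V_i$.

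**Algorithm 1.** Start with $z_i=r_i=q_i(0)$ and apply (4). At each instant $kh$:

1. Update, with $\operatorname{sgn}0=0$,
$$z_i\leftarrow\frac{z_i+\sum_{j\in\mathcal N_i(k)}\operatorname{sgn}\langle z_i,z_j\rangle\,z_j}{1+|\mathcal N_i(k)|}.$$
2. Put $\hat z_i=z_i/\|z_i\|$. If $\langle q_i,\hat z_i\rangle\ge-\frac12$, reset $r_i\leftarrow\hat z_i$.

The new $z_i$ has positive inner product with the old one, so it never vanishes.

No inertia or common frame is needed. Body $i$ stores $q_i^{-1}z_i$ and $q_i^{-1}r_i$ and propagates them with its own angular velocity. From the message $q_j^{-1}z_j$ and the measurement $R_i^\top R_j$ it obtains $\pm q_i^{-1}z_j$. Step 1 does not depend on this sign.

*Theorem 1:* Algorithm 1 is frame-free, does not unwind, and satisfies $\mathcal B\supseteq\mathcal A_N$.

*Proof:* The implementation just described is frame-free. Let $R\in\mathcal A_N$. The motion does not depend on the choice of initial lifts, so we choose them with $m=\min_{i,j}\langle q_i(0),q_j(0)\rangle>0$. All constants below are independent of the signal.

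Any two points in the convex hull of these lifts have inner product at least $m$. By induction, all signs in Step 1 are positive and $\|z_i\|\ge\sqrt m$. By (2), all $\hat z_i$ converge to one unit quaternion $z^*$ at a uniform exponential rate. In particular, their total variations are uniformly bounded.

At a reset from $r$ to $r'$ we have $1+\langle r',q_i\rangle\ge\frac12$. By (5), the change of $V_i$ is
$$2\ln\frac{1+\langle r,q_i\rangle}{1+\langle r',q_i\rangle}\le4\|r-r'\|.$$
The successive targets form a subsequence of the values of $\hat z_i$. Hence $(\sigma_i,\omega_i)$ remains in a fixed compact sublevel set of $V_i$.

On that set, there is a time $T_1$ after which the frozen system has $\|q_i-r_i\|\le\frac12$. Since $\langle r_i,\hat z_i\rangle>0$, the test in Step 2 then succeeds. Resets are thus at most $T_1+h$ apart. It follows that $r_i\to z^*$ uniformly, and that the total size of the jumps of $\sigma_i$ after time $t$ tends to zero uniformly.

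Given $\varepsilon>0$, choose $T_2$ so that the frozen system takes the sublevel set into the $\varepsilon$-ball in time $T_2$. On $[t-T_2,t]$, Gronwall's inequality bounds the distance between the true and frozen solutions by a constant times the total size of the jumps. Thus $\|(\sigma_i,\omega_i)(t)\|\le2\varepsilon$ for all large $t$ and all signals. So $q_i\to z^*$ uniformly, and $R\in\mathcal B$.

Finally, suppose that $i$ and $j$ hear no third body. Admissibility forces a link between them in every window. If $\langle q_i(0),q_j(0)\rangle>0$, the argument above applies to this pair and gives $\langle q_i,q_j\rangle\to1$. ∎

### C. A Protocol with Globally Bounded Cost

Consider the frame-independent performance function
$$F=\int_0^\infty\Big(\sum_{i<j}d(R_i,R_j)^2+\sum_i\big(\|\omega_i\|^2+\|\tau_i\|^2\big)\Big)dt. \tag{6}$$
Eventual agreement on a label is known to be possible in rooted networks [22]. To bound (6), we need a rule for which the total duration of disagreement is bounded as well. In this subsection the bodies know their labels, $N$ and $T$, and hence the constants in (2).

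**Algorithm 2.** Start with $r_i=q_i(0)$ and $\ell_i=i$, and apply (4). At the $k$th exchange:

1. Body $i$ computes row $i$ of $W(k)$ by averaging. It also stores, in its own frame, the initial attitude of every body it has heard of, and relays these attitudes at later exchanges.
2. It sets $\ell_i=\min\{j:W_{ij}(k)>2C\gamma^k\}$, or $\ell_i=i$ if this set is empty.
3. If $\ell_i$ has changed, it resets $r_i$ to a lift of $R_{\ell_i}(0)$ with $\langle r_i,q_i\rangle\ge0$. Ties are broken by a fixed rule in the body frame.

If $W_{ij}(k)>0$, information from $j$ has reached $i$. So Step 3 can be carried out.

*Theorem 2:* Algorithm 2 is frame-free and does not use the inertias. It achieves consensus at rest for all initial attitudes and all admissible signals. Moreover, $\sup_{R,\mathcal G}F<\infty$.

*Proof:* All stored attitudes are relative ones, and no step involves $J_i$. Call $k$ *regular* if $3C\gamma^k<1/N$ and no $W_j^*$ lies in $(C\gamma^k,3C\gamma^k]$. The number of irregular indices is at most
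$$K=1+N+\frac{\ln(3CN)+N\ln3}{\ln(1/\gamma)}.$$
For regular $k$, (2) shows that the set in Step 2 equals $\{j:W_j^*>3C\gamma^k\}$ for every body. This set is nonempty and grows with $k$. Hence the labels agree at regular indices, and their common value is nonincreasing along these indices. Each body therefore changes its label at most $2K+N$ times, and all labels are eventually equal and constant.

Each reset raises $V_i$ by at most $2\ln2$. The state thus remains in a sublevel set independent of $R$ and $\mathcal G$. Exponential convergence of the frozen system gives consensus at rest. It also bounds $\int(\|\sigma_i\|^2+\|\omega_i\|^2)\,dt$ on each of the boundedly many intervals without a reset, and (4) then bounds the torque cost.

When the labels agree, $d(R_i,R_j)\le4\|\sigma_i\|+4\|\sigma_j\|$. They disagree for a total time of at most $Kh$, during which $d\le\pi$. Adding these bounds proves the claim. ∎

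## IV. Main Results

Theorem 2 bounds the number of maneuvers, but not the time of the last one. We now show that this time cannot be bounded outside a very small set.

For $t>0$, define the Borel set
$$\mathcal B_t=\{R:\ (R_1(t),\dots,R_N(t))\in\mathcal A_N\ \text{ for every layered signal}\}.$$
Each point of $\mathcal B$ lies in $\mathcal B_t$ for all large $t$. By Fatou's lemma,
$$\mu(\mathcal B)\le\sup_{t>0}\mu(\mathcal B_t). \tag{7}$$

### A. Protocols with Relative Measurements

*Theorem 3:* There is a universal sequence $\varepsilon_N\to0$ such that every frame-free protocol satisfies
$$\mu(\mathcal B)\le\sup_{t>0}\mu(\mathcal B_t)\le\min\big\{N2^{1-N},\ (\alpha_4+\varepsilon_N)^N\big\}. \tag{8}$$
Algorithm 1 has $\mu(\mathcal B)\ge\beta^N$. Consequently, by the double cap theorem [19], the supremum $b_N$ of $\mu(\mathcal B)$ over frame-free protocols satisfies
$$\lim_{N\to\infty}b_N^{1/N}=\frac12-\frac1\pi.$$

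The proof has two parts. A topological argument extracts from the protocol a sign rule for each pair of bodies. A counting argument then bounds the measure of the tuples on which all these rules are consistent.

Fix $t\in((k-1)h,kh]$. Layered signals are the executions of the iterated immediate snapshot model of distributed computing. We use the standard fact that their views form a triangulation of $\Delta$, the $k$-fold chromatic subdivision [12]–[14]. With the initial attitudes treated as variables, it has the following properties.

- Its vertices are the views $v_i^k$ that occur under layered signals.
- Its maximal simplices are the sets $\{v_1^k,\dots,v_N^k\}$ produced by one layered signal.
- The face $\Delta_I$ is a subcomplex, and its vertices are the views that mention only bodies in $I$. Its maximal simplices arise from sequences of ordered partitions of $I$, with the remaining bodies placed in a last block.

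Given $R$, a vertex $v=v_i^k$ determines an attitude $R_i(t)=\mathcal R(q_v)$. Assign to $v$ the $4\times4$ matrix $q_vq_v^\top$, which does not depend on the lift. Let $\Phi_R$ be the extension to $\Delta$ that is affine on each simplex. It has three properties.

**(P1)** $\Phi_R(p)$ is continuous in $p$ and Borel in $R$. On $\Delta_I$ it depends only on $(R_i(0))_{i\in I}$. At $e_i$ it equals $yy^\top$, where $\mathcal R(y)$ is the attitude that body $i$ reaches at time $t$ when it hears nobody.

**(P2)** Each $\Phi_R(p)$ is a convex combination of the matrices $q_i(t)q_i(t)^\top$ produced by one layered signal.

**(P3)** If the protocol is frame-free, then $\Phi_{\mathcal R(g)R}=L_g\Phi_RL_g^\top$, where $L_g$ is left multiplication by $g\in S^3$.

The next lemma uses the eigenvector mean of quaternions [23].

*Lemma 1:* If $R\in\mathcal B_t$, the largest eigenvalue of $\Phi_R(p)$ is simple for all $p$, and it has a continuous unit eigenvector $\phi:\Delta\to S^3$. For adjacent vertices $u,v$ of the triangulation, $\langle\phi(u),\phi(v)\rangle>0$.

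*Proof:* By (P2), $\Phi_R(p)=\sum_i\lambda_iy_iy_i^\top$ with pairwise acute $y_i$. Let $Y$ have the columns $\sqrt{\lambda_i}\,y_i$ for which $\lambda_i>0$. Then $\Phi_R(p)=YY^\top$, and $Y^\top Y$ has positive entries. By the Perron–Frobenius theorem, the largest eigenvalue is simple and has an eigenvector that is a positive combination of the columns of $Y$.

The eigenline is therefore continuous in $p$. Since $\Delta$ is simply connected, it has a continuous lift $\phi$.

On one maximal simplex, the same $y_i$ can be used throughout. Then $\langle\phi,y_1\rangle$ never vanishes there, so its sign is constant. The values of $\phi$ at the vertices are thus $y_1,\dots,y_N$ up to one common sign. ∎

*Lemma 2:* For a frame-free protocol, there are Borel sets $S_{ij}\subseteq S^3$, $i\ne j$, with $S_{ij}\cap(-S_{ij})=\varnothing$, such that every $R\in\mathcal B_t$ has a lift in
$$\mathcal C=\{q\in(S^3)^N:\ q_i^{-1}q_j\in S_{ij}\ \text{ for all } i\ne j\}. \tag{9}$$

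*Proof:* Let $c_i$ be a lift of the attitude that body $i$ reaches at time $t$ from the identity when it hears nobody. Starting from $\mathcal R(x)$, it then reaches $\mathcal R(xc_i)$.

For $g\in S^3$, take $R_i(0)=I_3$ and $R_j(0)=\mathcal R(g)$. By (P1), these data determine $\Phi$ on the edge $[e_i,e_j]$. Put $g\in S_{ij}$ if the largest eigenvalue is simple along this edge and the continuous unit eigenvector that starts at $c_i$ ends at $gc_j$.

The quaternions $g$ and $-g$ give the same matrix path, so at most one of them lies in $S_{ij}$. Paths with a simple largest eigenvalue form an open set, on which the transported eigenvector depends continuously on the path. With (P1), this shows that $S_{ij}$ is Borel.

For $R\in\mathcal B_t$, take $\phi$ from Lemma 1 and put $q_i=\phi(e_i)c_i^{-1}$. This is a lift of $R_i(0)$. By (P3), the restriction of $q_i^{-1}\phi$ to $[e_i,e_j]$ is an eigenvector path for the data $g=q_i^{-1}q_j$. It starts at $c_i$ and ends at $gc_j$. Hence $q\in\mathcal C$. ∎

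For $u,v\in L^2(S^3)$, define the continuous function
$$f_{u,v}(g)=\int u(x)v(xg)\,d\nu(x).$$
Let $H=\{g:\operatorname{Re}g>0\}$. The next lemma says that two large sets of similar shape violate every sign rule on a definite fraction of pairs.

*Lemma 3:* Let $\alpha_4<a<1$. There are $M\in\mathbb N$ and $\eta>0$ with the following property. The measurable sets of measure at least $a/2$ can be divided into $M$ classes so that
$$\nu\{(x,y)\in A\times A':\ x^{-1}y\notin S\}\ge\eta \tag{10}$$
whenever $A,A'$ are in the same class and $S$ is a Borel set with $S\cap(-S)=\varnothing$. For the single set $S=H$, the same holds whenever $\beta<a<1$.

*Proof:* The set $\mathcal K=\{u:0\le u\le1,\ \int u\,d\nu\ge a/2\}$ is weakly compact in $L^2(S^3)$.

We first show that $(u,v)\mapsto f_{u,v}$ is continuous from $\mathcal K\times\mathcal K$, with the weak topology, to $L^2$ with the norm topology. This is the usual quasirandomness estimate, as in [24]. The group $S^3$ has one irreducible representation in each dimension $n$, and Plancherel's formula reads $\|u\|_2^2=\sum_n n\|\hat u(n)\|^2$ in Frobenius norms. For $u,v\in\mathcal K$ we have $\|\hat u(n)\|^2\le1/n$, and so
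$$\sum_{n>m}n\|\hat f_{u,v}(n)\|^2\le\sum_{n>m}n\|\hat u(n)\|^2\|\hat v(n)\|^2\le\frac1m.$$
The finitely many remaining coefficients are jointly weakly continuous. This proves the continuity. In particular,
$$O(u,v)=\frac12\int\min\{f_{u,v}(g),f_{u,v}(-g)\}\,d\nu(g)$$
is continuous on $\mathcal K\times\mathcal K$.

We claim that $O(u,u)>0$ for all $u\in\mathcal K$. Otherwise $f=f_{u,u}$ satisfies $f(g)f(-g)=0$ for every $g$. Also $f(g^{-1})=f(g)$, and $g^{-1}=-g$ when $\operatorname{Re}g=0$. Hence $f$ vanishes on $\{\operatorname{Re}g=0\}$. Since $f(1)>0$, it also vanishes at $-1$.

Let $E$ be the set of Lebesgue density points of $\{u>0\}$. If $x,y\in E$ and $g=x^{-1}y$, then $\{u>0\}$ and its right translate by $g^{-1}$ both have density one at $x$. Thus $f(x^{-1}y)>0$. It follows that $E$ contains no orthogonal pair and no antipodal pair. Therefore
$$a\le2\int u\,d\nu\le2\nu(E)=\nu(E\cup-E)\le\alpha_4,$$
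a contradiction.

Let $2\eta$ be the minimum of $O(u,u)$ on $\mathcal K$. Each $u$ has a neighborhood on whose square $O\ge\eta$. A finite subcover, applied to indicator functions, defines the classes. The left side of (10) is the integral of $f_{1_A,1_{A'}}$ over the complement of $S$. This complement contains $g$ or $-g$ for every $g$, so the integral is at least $O(1_A,1_{A'})\ge\eta$.

For $S=H$, replace $O$ by $\int_{\operatorname{Re}g\le0}f_{u,v}\,d\nu$. If this vanishes at $(u,u)$, the points of $E$ are pairwise acute. The isodiametric inequality gives $\nu(E)\le\beta/2<a/2$, again a contradiction. The rest is unchanged. ∎

The counting step adapts the container method of Kleitman and Winston [25].

*Lemma 4:* Let $\alpha_4<a<1$. There is a constant $K_a$ such that, for every $N$ and all Borel sets with $S_{ij}\cap(-S_{ij})=\varnothing$, the set (9) satisfies
$$2^N\nu(\mathcal C)\le a^NN^{K_a\sqrt N}.$$
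If all $S_{ij}=H$, the same holds whenever $\beta<a<1$.

*Proof:* For $U\subseteq\mathcal V$ and $q_U=(q_i)_{i\in U}$, define
$$D_j=\bigcap_{i\in U\setminus\{j\}}q_iS_{ij},\qquad A_i=\Big\{x\in D_i:\ \sum_{j\ne i}\nu(D_j\setminus xS_{ij})\le\sqrt N\Big\}.$$
An empty intersection is $S^3$. These sets depend only on $U$ and $q_U$.

Let $q\in\mathcal C$. Then $q_j\in D_j$ for every $U$ and $j$. Start with $U=\varnothing$. As long as some $i\notin U$ has $q_i\notin A_i$, add $i$ to $U$. Each step lowers $\sum_j\nu(D_j)$ by more than $\sqrt N$, and this sum starts at $N$. The process therefore stops with $|U|\le\sqrt N$ and $q_i\in A_i$ for all $i\notin U$. Fubini's theorem gives
$$\nu(\mathcal C)\le\sum_{|U|\le\sqrt N}\int\prod_{i\notin U}\nu(A_i)\,d\nu(q_U). \tag{11}$$

Now fix any $U$ and $q_U$. Since $A_j\subseteq D_j$, the definition of $A_i$ gives, for each $i$,
$$\sum_{j\ne i}\nu\{(x,y)\in A_i\times A_j:\ x^{-1}y\notin S_{ij}\}\le\sqrt N.$$
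By (10), each class of Lemma 3 contains $A_i$ for at most $1+\sqrt N/\eta$ indices $i$. All other $A_i$ have measure below $a/2$. There are at most $(N+1)^{\sqrt N}$ terms in (11), so
$$\nu(\mathcal C)\le(N+1)^{\sqrt N}(a/2)^{\,N-\sqrt N-M(1+\sqrt N/\eta)}.$$
This implies the stated bound. ∎

For the first bound in (8), recall that a family $\mathcal F\subseteq\{\pm1\}^N$ *shatters* $I$ if every sign pattern on $I$ occurs in $\mathcal F$.

*Lemma 5:* If $\mathcal F=-\mathcal F$ and $\mathcal F$ shatters no set of size $n+1$, then $|\mathcal F|\le2\sum_{l=0}^{n-1}\binom{N-1}{l}$.

*Proof:* Consider the half of $\mathcal F$ whose last coordinate is $+1$. If it shattered a set $I\subseteq\{1,\dots,N-1\}$ of size $n$, then $\mathcal F$ would shatter $I\cup\{N\}$ by symmetry. The Sauer–Shelah lemma [26] states that a family on $N-1$ coordinates that shatters no $n$-set has at most $\sum_{l<n}\binom{N-1}{l}$ members. ∎

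*Proof of Theorem 3:* By Lemma 2, every lift of a point of $\mathcal B_t$ is obtained from a point of $\mathcal C$ by changing signs. Hence $\mu(\mathcal B_t)\le2^N\nu(\mathcal C)$. The constant in Lemma 4 depends only on $a$. Letting $a$ decrease to $\alpha_4$ slowly enough as $N$ grows gives the second bound in (8).

For the first bound, write $s_{ij}(x,y)=\pm1$ when $\pm x^{-1}y\in S_{ij}$. Where defined, $s_{ij}$ is odd in each argument and invariant under common left multiplication. By Lemma 2, arbitrary lifts of a point of $\mathcal B_t$ satisfy, for distinct $i,j,l$,
$$s_{ij}(q_i,q_j)\,s_{il}(q_i,q_l)\,s_{jl}(q_j,q_l)=1. \tag{12}$$

Fix $g$ with $g^2=-1$, so that $\mathcal R(g)$ is a half-turn. Fix also any $R$, with lifts $q_i$. For $\epsilon\in\{\pm1\}^N$, obtain $R^\epsilon$ by multiplying $R_i(0)$ on the left by $\mathcal R(g)$ whenever $\epsilon_i=-1$. The family $\mathcal F=\{\epsilon:R^\epsilon\in\mathcal B_t\}$ is symmetric, because the protocol is frame-free.

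Suppose that $\mathcal F$ shatters $\{i,j,l\}$. Multiply (12) over the four triples in $\{q_i,gq_i\}\times\{q_j,gq_j\}\times\{q_l\}$. Every factor involving $l$ occurs twice, so
$$s_{ij}(q_i,q_j)\,s_{ij}(gq_i,gq_j)\,s_{ij}(gq_i,q_j)\,s_{ij}(q_i,gq_j)=1.$$
The first two factors are equal. The third equals $s_{ij}(g^2q_i,gq_j)=-s_{ij}(q_i,gq_j)$. The product is therefore $-1$, a contradiction.

Lemma 5 with $n=2$ now gives $|\mathcal F|\le2N$. Each map $R\mapsto R^\epsilon$ preserves $\mu$, so integration over $R$ yields $2^N\mu(\mathcal B_t)\le2N$. Together with (7), this proves (8). The lower bound follows from Theorem 1 and (1). ∎

The exponential loss does not require a dense network.

*Corollary 1:* Let $\Gamma$ be a connected undirected graph on $\mathcal V$ with $r$ vertex-disjoint cycles. Define $\mathcal B$ using only those admissible signals whose links are directed edges of $\Gamma$. Then every frame-free protocol has $\mu(\mathcal B)\le(3/4)^r$.

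*Proof:* Split one cycle into three nonempty arcs. Any two of them are adjacent. Consider the graphs in which

- the cycle edges inside each arc work in both directions;
- the cycle edges between arcs follow an ordered partition of the three arcs;
- bodies off the cycle hear all their neighbors in $\Gamma$;
- no other link is present.

Each such graph has a spanning tree, and the cycle receives nothing from outside.

Choose one representative in each arc, and condition on the initial attitudes of the other members relative to it. The representatives' initial attitudes remain independent and Haar distributed. After an exchange, the joint view of an arc is a function of its previous joint view and those of the arcs it hears. Hence the representatives form a frame-free system of three bodies with the information structure of Definition 1.

The proof of (8) used only that structure. So the event that the representatives lie in $\mathcal A_3$ at time $t$ under all these signals has probability at most $3/4$. This event depends only on the initial attitudes on the cycle. The $r$ events are therefore independent. Every point of $\mathcal B$ lies in all of them for large $t$, and Fatou's lemma finishes the proof. ∎

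*Remark 2:* The bound also covers continuous-time laws on fixed graphs with uncertain weights. For $p\in\Delta$, let body $i$ hear body $j$ with weight $a_{ij}=p_j$. For interior $p$ the graph is strongly connected, and all nonzero Laplacian eigenvalues equal one. Suppose that a frame-free law ignores links of weight zero, and that its attitudes at time $t$ are continuous in $p\in\Delta$ and Borel in $R$. Then $\Phi_R(p)=\sum_ip_iq_i(t)q_i(t)^\top$ satisfies (P1)–(P3), with these graphs in place of layered signals. Only these properties enter the proof of (8). So (8) bounds the set of $R$ from which convergence is uniform in $p$.

*Remark 3:* Suppose that $F<\infty$. Since $|\frac{d}{dt}d(R_i,R_j)|\le\|\omega_i\|+\|\omega_j\|$, the quantity $d(R_i(t),R_j(t))^2$ is at most twice the part of (6) incurred after time $t$. Now multiply the integrand of (6) by any positive nondecreasing weight that tends to infinity. The worst-case weighted cost can then be finite only on $\mathcal B$. Thus the unweighted cost can be bounded on all of $SO(3)^N$, while every such weighted cost of a frame-free protocol has an exponentially small domain.

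### B. Protocols without Unwinding

If unwinding is excluded, the largest region itself can be identified. Absolute measurements are allowed here.

*Theorem 4:* Suppose that a protocol does not unwind. If $R\in\mathcal B$ and no two initial attitudes differ by exactly a half-turn, then $R\in\mathcal A_N$. Thus, up to a null set, $\mathcal A_N$ is the largest uniform region of attraction without unwinding, and Algorithm 1 attains it. Moreover, $\mu(\mathcal A_N)^{1/N}\to\beta$.

*Proof:* Choose $t$ so that all pairwise angles stay below $\pi/2$ from time $t$ on, under every admissible signal. Then $R\in\mathcal B_t$. Take $\phi$ from Lemma 1.

Choose initial lifts $q_i(0)$ and lift the motions continuously. A view determines the whole past motion of its body. Hence each vertex $v$ receives a definite lift $q_v$, and $\phi(v)=\pm q_v$. Reversing $q_i(0)$ reverses $q_v$ at exactly the vertices of body $i$. We may therefore arrange that $\phi(e_i)=q_{e_i}$ for every $i$.

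Suppose that $\langle q_i(0),q_j(0)\rangle<0$. Each segment $[u,v]$ of the subdivided edge $[e_i,e_j]$ joins a view of $i$ to a view of $j$. It comes from a layered signal in which these bodies hear no third body, and we continue that signal in the same way forever.

Along this signal, $\langle q_i,q_j\rangle$ has no zero after time $t$, and its absolute value tends to one. It cannot tend to $+1$, since the lifts $q_i$ and $-q_j$ would then exhibit unwinding. Hence $\langle q_u,q_v\rangle<0$.

On the other hand, $\langle\phi(u),\phi(v)\rangle>0$ by Lemma 1. So the sign in $\phi(v)=\pm q_v$ alternates along the edge. It is positive at $e_i$, and therefore negative at every view of body $j$ on the edge. This contradicts $\phi(e_j)=q_{e_j}$.

All initial inner products are thus nonnegative, and none is zero by assumption. Hence $R\in\mathcal A_N$. Attainment is Theorem 1. The limit follows from (1) and the case $S_{ij}=H$ of Lemma 4. ∎

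*Remark 4:* Some hypothesis of this kind is necessary. With a common frame, each body can apply (4) toward the nearer lift of the identity, which gives $\mathcal B=SO(3)^N$. That protocol is not frame-free, and it unwinds.

### C. Planar Rotations and Pointing Directions

Now let the agents have states $x_i\in S^{n-1}$, $n\ge2$, with arbitrary dynamics. Definitions 1 and 2 apply with $x_i$ in place of $R_i$. Call a protocol *odd* if negating all initial states negates all trajectories. Every protocol that commutes with $O(n)$ is odd, and so is every rotation-invariant protocol on the circle.

Let $\mathcal H_t$ be the set of initial states from which, under each layered signal, the points $x_i(t)$ lie in some open hemisphere. The hemisphere may depend on the signal.

*Theorem 5:* Every odd protocol on $S^{n-1}$ satisfies
$$\nu(\mathcal B)\le\sup_{t>0}\nu(\mathcal H_t)\le2^{1-N}\sum_{l=0}^{n-1}\binom{N-1}{l}. \tag{13}$$
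The right side is the probability that the initial states already lie in an open hemisphere. It is attained by agents with freely assignable velocities. For $n=2$, it is also attained by rigid bodies of unknown inertias rotating about a common principal axis.

*Proof:* The first inequality follows as in (7). For an initial state $x$, define $\Phi_x:\Delta\to\mathbb R^n$ by interpolating the vectors $x_i(t)$ over the chromatic subdivision. On $\Delta_I$ it depends only on the initial states in $I$. It satisfies $\Phi_{-x}=-\Phi_x$, and it has no zero when $x\in\mathcal H_t$.

Fix $x$, write $\epsilon x=(\epsilon_ix_i)_i$, and let $\mathcal F=\{\epsilon:\epsilon x\in\mathcal H_t\}$. This family is symmetric. Suppose that it shatters a set $I$ of size $n+1$. For $y\in\mathbb R^I$ with $\|y\|_1=1$, choose $\epsilon\in\mathcal F$ with $\epsilon_iy_i\ge0$ on $I$, and put
$$\Psi(y)=\Phi_{\epsilon x}\Big(\sum_{i\in I}|y_i|\,e_i\Big).$$
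The value depends only on the signs on the support of $y$, so $\Psi$ is well defined. It is continuous on each closed orthant, and hence continuous. It is also odd and has no zero. Its domain is an $n$-sphere and its values lie in $\mathbb R^n$, which contradicts the Borsuk–Ulam theorem.

Lemma 5 therefore bounds $|\mathcal F|$, and integration over $x$ gives (13). The identification of the right side is Wendel's formula [27].

For attainment, let the agents average vectors $z_i$ with $z_i(0)=x_i(0)$. During each period, agent $i$ moves along the shortest arc to $z_i/\|z_i\|$, and stays in place if that arc is not uniquely defined. This protocol is odd. If the initial states lie in an open hemisphere, their convex hull avoids the origin, and (2) gives uniform convergence.

For rotations about one axis, having pairwise acute lifts is the same as lying in an open half circle. Algorithm 1 preserves rotation about a common principal axis, so Theorem 1 gives the last statement. ∎

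## V. Examples

The following values are computed analytically.

*Three bodies.* Choose $q_2$ acute to $q_1$. Their angle $\theta$ has density $\frac4\pi\sin^2\theta$ on $[0,\frac\pi2]$. A third quaternion has inner products of equal sign with both with probability $1-\theta/\pi$. Hence
$$\mu(\mathcal A_3)=\frac34-\frac1{\pi^2}\approx0.649.$$
By Theorem 4, about 35% of all triples lie outside the uniform region of every protocol without unwinding. They include a neighborhood of the rotations by $0^\circ$, $120^\circ$ and $240^\circ$ about one axis.

*Six bodies.* The simulation in [1] starts from rotations about one axis by angles between about $20^\circ$ and $110^\circ$. This state lies in $\mathcal A_6$, so Algorithm 1 synchronizes it uniformly over all admissible signals. By (8), no frame-free protocol can give that guarantee on more than $3/16$ of $SO(3)^6$.

*A grid.* A $10\times10$ grid contains 25 disjoint cycles. By Corollary 1, every frame-free protocol on it has a uniform region of measure at most $(3/4)^{25}<8\times10^{-4}$. Algorithm 2 still converges from every initial attitude with bounded cost.

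## VI. Conclusion

For deterministic sampled-data protocols under jointly rooted switching, the usual convexity assumptions reflect a limit on uniform convergence itself. The hemisphere condition has exactly the optimal measure among odd protocols. The acute set is the largest region without unwinding, up to a null set. Given the double cap theorem, the ball of radius $\pi/2$ has the optimal exponential rate among frame-free protocols. Knowledge of the inertias does not improve these bounds. A bounded unweighted cost, however, can be guaranteed from all initial attitudes by labeled bodies that know $N$ and $T$.

Two questions remain open. The first is whether $\mathcal A_N$ has the largest measure among frame-free protocols for every finite $N$. The second is how the answer changes when links are acknowledged at once or must persist for several sampling periods. The upper bounds proved here do not cover those networks.
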